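# Small gain theorems for Gaussian matrices with applications to data-based stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when input-state data with Gaussian process noise suffice to stabilize an unknown linear system. We assume a known noise variance $\sigma^2$, a flat or conjugate Gaussian prior, a nonsingular information matrix and a stabilizable estimate. We study the largest posterior probability of stability that a linear time-invariant controller of any order can attain. This probability is shown to pass from $\delta$ to $1-\delta$ while $1/\sigma$ crosses an interval with center $\gamma_F$ and radius $\gamma_\infty$ times logarithmic factors. Here $\gamma_F$ and $\gamma_\infty$ are the optimal peak Frobenius norm and peak spectral norm of a data-weighted closed-loop transfer matrix, and each is given by one linear matrix inequality. The result holds in every dimension, and the conditioning of the problem enters only through its logarithm. It gives a sharp threshold whenever $\gamma_F/\gamma_\infty$ dominates the logarithms. If a margin of a few standard errors is required in addition to stability, an explicit static gain is optimal up to logarithmic factors, whatever the value of $\gamma_F/\gamma_\infty$. Finally, we show that static designs with a common quadratic Lyapunov function can need almost $n$ times too much information in state dimension $n$, for every choice of confidence set.

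## 1. Introduction

A basic question in data-driven control is whether given measurements contain enough information to stabilize the system that produced them. For noise bounded by a quadratic matrix inequality (QMI), van Waarde, Camlibel, Eising and Trentelman [1] give a linear matrix inequality (LMI) that is necessary and sufficient for quadratic stabilization of all systems compatible with the data.

Gaussian noise excludes no system. The usual remedy is to select a set of high posterior probability and to stabilize all its members with a common Lyapunov function; see [1, Sec. 5.4] and [2, 3, 4]. As stressed in [1], the resulting notion of informativity depends on the selected set. Infeasibility of the LMI therefore does not show that the data are insufficient. Impossibility results are known for particular families of systems [5, 6], and the probability that a given controller works can be estimated by sampling [7]. These results leave the following question open: *given the data, is there a controller that is likely to stabilize the true system?*

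We address this question for linear time-invariant (LTI) controllers and posterior probabilities, assuming a nonsingular information matrix and a stabilizable estimate. Let $n$ and $m$ be the numbers of states and inputs. From the data we compute two numbers $\gamma_\infty\le\gamma_F\le\sqrt n\,\gamma_\infty$ and a condition number $\kappa$. Put
$$\varepsilon=C_0\,\gamma_\infty\log(4\kappa)\sqrt{\log(2(n+m)/\delta)},$$
where $C_0$ is an absolute constant. Our main result, Theorem 5.2, has two parts.

- If $\sigma(\gamma_F+\varepsilon)\le1$, a controller of order polynomial in $n$ stabilizes the system with probability at least $1-\delta$.
- If $\sigma(\gamma_F-\varepsilon)\ge1$, every LTI controller stabilizes the system with probability less than $\delta$.

The second part covers controllers of arbitrary order and gain, including those that do not stabilize the estimate. When $\varepsilon\ll\gamma_F$, the data thus become informative at $\sigma\gamma_F=1$. In comparison, the test of [1] requires roughly $\sigma\gamma_\infty\sqrt{n(n+m)}<1$.

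Only $\log\kappa$ appears in $\varepsilon$, and no norm of the system, the data or the controller is assumed to be bounded. This is essential. If all these quantities and the inverse information matrix are bounded independently of $n$, then $\gamma_F$ is of order $\sqrt n\,\gamma_\infty$, and a robust design with a well-chosen radius loses only a constant factor. Unbounded improvements occur only in ill-conditioned problems.

The proof rests on a small gain theorem for a Gaussian matrix in a feedback loop, and on a converse to it. The converse is the main difficulty. It says that any loop that is stable with probability $\delta$ has Frobenius gain at most one after multiplication by a factor of small mean oscillation. We then show how to remove this factor by changing the controller.

Two further results complete the picture. Theorem 5.7 needs no lower bound on $\gamma_F/\gamma_\infty$. It shows that one static linear quadratic gain is optimal up to logarithmic factors, once a small stability margin is required. Proposition 5.8 shows that no choice of confidence set can make static designs with a common quadratic Lyapunov function efficient in general.

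Section 2 formulates the problem. Sections 3 and 4 contain the small gain theorem and its converse, and Section 4.3 relates them to earlier work. The consequences for data-driven control follow in Section 5, and Section 6 concludes.

### 1.1. Notation

The spectral and Frobenius norms are $\|Y\|$ and $\|Y\|_F$, and $\|Y\|_4^4=\operatorname{tr}(Y^*Y)^2$. A *standard Gaussian* matrix has independent real $\mathcal N(0,1)$ entries. The letter $C$ denotes positive absolute constants that may change from line to line, and $0<\delta<1$ throughout.

Transfer matrices are written in the delay variable $z$. Hence a rational matrix is *stable* if it has no poles in $|z|\le1$. Its *degree* is its McMillan degree. For a bounded analytic function $Y$ on the unit disc, we write $\|Y\|_\infty=\sup_z\|Y(z)\|$ and $\|Y\|_{F,\infty}=\sup_z\|Y(z)\|_F$. We call $Y$ *real* if its Taylor coefficients are real. The Poisson integral at $z$ of a function $u$ on the unit circle is $\mathcal P_zu$.

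## 2. Motivation

Consider the system
$$x(t+1)=A_sx(t)+B_su(t)+w(t),$$
where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, $n,m\ge1$, and the $w(t)$ are independent $\mathcal N(0,\sigma^2I)$ vectors with $\sigma>0$ known. The columns of $X_-$, $U_-$ and $X_+$ are the measured vectors $x(t)$, $u(t)$ and $x(t+1)$. Give $\Theta=[A_s\;B_s]$ a prior density proportional to $\exp(-\|(\Theta-\Theta_0)D_0^{1/2}\|_F^2/2\sigma^2)$, where $D_0\ge0$. Define the information matrix and the estimate by
$$D=D_0+\begin{bmatrix}X_-\\U_-\end{bmatrix}\begin{bmatrix}X_-\\U_-\end{bmatrix}^\top,\qquad [\hat A\;\hat B]=\Big(\Theta_0D_0+X_+\begin{bmatrix}X_-\\U_-\end{bmatrix}^\top\Big)D^{-1}.$$
**We assume throughout that $D>0$ and that $(\hat A,\hat B)$ is stabilizable.** Completing the square shows that the posterior law of the system is that of
$$[\hat A\;\hat B]+\sigma GD^{-1/2},\tag{2.1}$$
where $G$ is an $n\times(n+m)$ standard Gaussian matrix. The flat prior $D_0=0$ is the case of [2, Prop. 2.1], on which [1, Sec. 5.4] is based. All probabilities concerning the system refer to (2.1).

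By a *controller* we mean a real system $\xi(t+1)=A_c\xi(t)+B_cx(t)$, $u(t)=C_c\xi(t)+D_cx(t)$ of any finite order. Static gains are included. The closed-loop matrix is $\mathcal A_G=\mathcal A_0+\sigma\mathcal EG\mathcal C$, where
$$\mathcal A_0=\begin{bmatrix}\hat A+\hat BD_c&\hat BC_c\\B_c&A_c\end{bmatrix},\qquad\mathcal E=\begin{bmatrix}I\\0\end{bmatrix},\qquad\mathcal C=D^{-1/2}\begin{bmatrix}I&0\\D_c&C_c\end{bmatrix}.$$

**Definition 2.1.** A controller *stabilizes with probability* $\mathbb P(\mathcal A_G\text{ is Schur})$. The supremum of this number over all controllers is denoted by $p^\star$.

This definition involves neither a confidence set nor a Lyapunov function. To study it, let $T_G(z)=z\,\mathcal C(I-z\mathcal A_G)^{-1}\mathcal E$ be the transfer matrix from $w$ to $D^{-1/2}(x,u)$, and put
$$\mathcal L(z)=[\,z^{-1}I-\hat A\;\;-\hat B\,]D^{1/2}.$$
For any $G_0$, a loop transformation and the state equation give
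$$\det(I-z\mathcal A_G)=\det(I-z\mathcal A_{G_0})\det\big(I-\sigma(G-G_0)T_{G_0}\big),\tag{2.2}$$
$$T_G=T_{G_0}\big(I-\sigma(G-G_0)T_{G_0}\big)^{-1},\qquad\mathcal LT_G=I+\sigma GT_G.\tag{2.3}$$
Call $T$ *achievable* if it is a stable real rational matrix with $T(0)=0$ and $\mathcal LT=I$. Define
$$\gamma_\infty=\inf\|T\|_\infty,\qquad\gamma_F=\inf\|T\|_{F,\infty},$$
where the infima run over achievable $T$. Since $T$ has $n$ columns, $\gamma_\infty\le\gamma_F\le\sqrt n\,\gamma_\infty$.

The next lemma collects standard facts; part (a) is the system level parameterization [8]. It refers to the following LMI in $P$ and $L$:
$$\begin{bmatrix}P-EE^\top&AP+BL&0\\(AP+BL)^\top&P&[P\;\;L^\top]\\0&[P\;\;L^\top]^\top&\gamma^2W\end{bmatrix}>0.\tag{2.4}$$
We partition $D=[D_{ij}]_{i,j=1,2}$ with $D_{11}$ of size $n\times n$.

**Lemma 2.2.** *Let $\gamma>0$.*

*(a) Each achievable $T$ of degree $d$ equals $T_0$ for a controller of order at most $n+d$ such that $\mathcal A_0$ is Schur.*

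*(b) We have $\gamma_\infty<\gamma$ if and only if (2.4) is feasible for $(A,B,E,W)=(\hat A,\hat B,I,D)$. In that case $\|T\|_\infty<\gamma$ for an achievable $T$ of degree at most $n$.*

*(c) We have $\gamma_F<\gamma$ if and only if (2.4) is feasible for $(A,B,E,W)=(I_n\otimes\hat A,\;I_n\otimes\hat B,\;\operatorname{vec}I_n,\;[I_n\otimes D_{ij}])$. In that case $\|T\|_{F,\infty}<\gamma$ for an achievable $T$ of degree at most $n^3$.*

*Proof.* (a) Choose $K_0$ with $\hat A+\hat BK_0$ Schur, and let $Q=z^{-1}[-K_0\;\;I]D^{1/2}T$. Use the controller
$$\hat x(t+1)=\hat Ax(t)+\hat Bu(t),\qquad u=K_0x+Q(x-\hat x),$$
with a minimal realization of $Q$. For $G=0$ we have $x-\hat x=zw$. In the coordinates given by $x-\hat x$, the state of $Q$, and $x$, the closed loop is block triangular with Schur diagonal blocks. Both $D^{1/2}T_0w$ and $D^{1/2}Tw$ solve the state equation together with $u-K_0x=zQw$, so they coincide.

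(b) If $\|T\|_\infty<\gamma$, apply the bounded real lemma [9] to the closed loop from (a). Deleting the rows and columns of the controller state gives (2.4). Conversely, (2.4) is the bounded real inequality for the static gain $LP^{-1}$.

(c) The constraint $\mathcal LT=I$ says that the columns of $D^{1/2}T$ form the response of $n$ copies of $(\hat A,\hat B)$ to a scalar disturbance entering through $\operatorname{vec}I_n$. The weighted $H_\infty$ norm of this response is $\|T\|_{F,\infty}$, so the argument of (b) applies. A static gain for the $n$ copies gives $n$ columns, each of degree at most $n^2$. ∎

The test of [1, Sec. 5.4] asks for quadratic stabilization of all systems (2.1) with $GG^\top\le cI$, where $c$ is a quantile of $\chi^2_{n(n+m)}$. By the equivalence of quadratic stability and small gain [10], it succeeds exactly when $\sigma\sqrt c\,\gamma_\infty<1$. A smaller $c$ can be used, but a set of this shape with probability at least $1/2$ needs $c\ge(n+m)/C$.

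## 3. A small gain theorem for Gaussian matrices

In Sections 3 and 4, $G$ is a $p\times q$ standard Gaussian matrix. For an integer $R\ge1$, we use the following norm on $\mathbb C^{q\times p}$:
$$\|Y\|_{[R]}=\big(\|Y\|_F^2+128\sqrt R\,\|Y\|_4^2+128R\,\|Y\|^2\big)^{1/2}.$$
Since $\|Y\|_4^2\le\|Y\|\|Y\|_F$, we have
$$\|Y\|_{[R]}\le\|Y\|_F+64\sqrt R\,\|Y\|.\tag{3.1}$$

### 3.1. Moment bounds

For an integer $k\ge3R$, let $\mathcal Y_k$ be the set of $Y\in\mathbb C^{q\times p}$ with
$$\|Y\|_F^2\le1-\frac{2R}k,\qquad\|Y\|^2\le\frac1{8k},\qquad\|Y\|_4^4\le\frac R{(8k)^2}.$$

**Lemma 3.1.** *(a) For all $Y$ and integers $j,k\ge1$, we have $\mathbb E\|Y(GY)^k\|_F^{2j}\le(2kj)^{kj}\|Y\|_F^{2j(k+1)}$.*

*(b) If $Y\in\mathcal Y_k$, then $\mathbb E\|Y(GY)^k\|_F^2\le32k^3e^{-R}$.*

*Proof.* Expand $\|Y(GY)^k\|_F^2$ in the entries of the word $YGY\cdots GY$ and of its complex conjugate. By Wick's formula, the expectation is a sum over pairings $\pi$ of the $2k$ letters $G$, where paired letters carry the same indices.

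For fixed $\pi$, the row index of each letter $Y$ is tied to the row index of exactly one other letter $Y$, and likewise for its column index. The letters $Y$ thus form cycles of even length, and the sum over indices factors over these cycles. A cycle of length $2i$ contributes the trace of a product of $2i$ matrices from $\{Y,\bar Y,Y^\top,Y^*\}$. By Hölder's inequality, its modulus is at most $\operatorname{tr}(Y^*Y)^i$.

(a) The same expansion applies to $j$ pairs of words. There are at most $(2kj)^{kj}$ pairings, and $\operatorname{tr}(Y^*Y)^i\le\|Y\|_F^{2i}$.

(b) Put $a^2=1-2R/k$ and $b^2=1/(8k)$. A cycle of length $2i\ge4$ contributes at most $Rb^{2i}$. Call a cycle of length two *inner* if it contains no first or last letter of a word. An inner cycle contributes at most $a^2$. There are at most two other cycles of length two, and each contributes at most $1\le8k\cdot Rb^2$.

An inner cycle corresponds to two subwords $GYG$ whose left letters are paired and whose right letters are paired. Delete the letters $Y$ of all inner cycles. This groups the letters $G$ into maximal runs, and $\pi$ maps each run onto a run, preserving order. No run is mapped onto itself, since $\pi$ has no fixed point.

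Now replace each run by one letter $G$. We obtain two words with $k_1$ and $k_2$ letters $G$, where $k_1+k_2=2s$, and a pairing $\pi'$ whose cycles are the remaining cycles of $\pi$. There were $k-s$ inner cycles. If $c(\pi')$ is the number of cycles of $\pi'$, then $\pi$ contributes at most
$$(8k)^2a^{2(k-s)}b^{2s+2}R^{c(\pi')}.$$
The pairing $\pi$ is determined by $k_1$, $\pi'$ and the lengths of the $s$ pairs of runs. Given $s$, there are at most $2k$ choices of $k_1$ and at most $\binom ks$ choices of lengths.

Let $H$ be an $R\times R$ standard Gaussian matrix. Wick's formula with $Y=I_R$ gives
$$\sum_{\pi'}R^{c(\pi')}=\mathbb E\operatorname{tr}\big(H^{k_1}(H^{k_2})^\top\big)\le R\,\mathbb E\|H\|^{2s}.$$
Summing over $s$, we find
$$\mathbb E\|Y(GY)^k\|_F^2\le16k^2R\;\mathbb E\big(a^2+b^2\|H\|^2\big)^k\le16k^3e^{-2R}\,\mathbb Ee^{\|H\|^2/8}.$$
Finally, $\mathbb P(\|H\|>2\sqrt R+t)\le e^{-t^2/2}$ by [11, Thm. II.13]. Since $(2\sqrt R+t)^2/8\le R+t^2/4$, this gives $\mathbb Ee^{\|H\|^2/8}\le2e^R$. ∎

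### 3.2. Bounds that are uniform in frequency

A rational matrix can have arbitrarily narrow peaks, so a union bound over a fixed frequency grid is not available. We use instead the measure $\nu=\pi^{-1}\|T'(z)\|_F^2\,dA(z)$, where $dA$ is area. Its two relevant properties are stated in Lemma A.1.

**Theorem 3.2 (Gaussian small gain theorem).** *Let $T$ be a nonconstant $q\times p$ rational matrix of degree at most $d$, and let $R\ge C\log(2dpq/\delta)$. With probability at least $1-\delta$, the matrix $I-GT(z)$ is nonsingular for all $z$ such that $\|T(z)\|_{[R]}\le1$.*

*Proof.* Let $Y=T(z_0)$ satisfy $\|Y\|_{[R]}\le1$, and put $g=1-\|Y\|_F^2$. Then $g\ge\|Y\|^2\ge(1-g)/p$, so $g\ge1/(2p)$. The integer $k=\lceil3R/g\rceil$ satisfies $3R\le k\le4R/g\le8Rp$. Moreover,
$$\|Y\|_F^2\le1-\frac{3R}k,\qquad\|Y\|\le\frac1{2\sqrt{8k}},\qquad\|Y\|_4\le\frac{R^{1/4}}{2\sqrt{8k}}.$$
By the triangle inequality, $\mathcal Y_k$ contains the Frobenius ball of radius $1/(8k)$ around $Y$.

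Suppose that $GYv=v$ for some $v\ne0$. Then $\|Y(GY)^kv\|=\|Yv\|\ge\|v\|/\|G\|_F$. Lemma A.1(b) therefore gives $1\le\|G\|_F^2S$, where
$$S=\sum_{k=3R}^{8Rp}64k^2\int_{\{T\in\mathcal Y_k\}}\|T(GT)^k\|_F^2\,d\nu$$
does not depend on $z_0$. By Lemmas 3.1(b) and A.1(a), $\mathbb ES\le Cd(Rp)^6e^{-R}$. The probability that such a $z_0$ exists is thus at most
$$\mathbb E\big(\|G\|_F\sqrt S\big)\le(pq\,\mathbb ES)^{1/2}\le\delta.\qquad∎$$

Under a stronger hypothesis we can also bound the gain of the perturbed loop.

**Theorem 3.3.** *Let $T$ be a nonconstant stable $q\times p$ rational matrix of degree at most $d$, and put $a=\|T\|_{F,\infty}$. Assume that $Ca^2\log(2dpq/\delta)\le1$. With probability at least $1-\delta$, the matrix $I-GT$ is nonsingular on $|z|\le1$ and $\|T(I-GT)^{-1}\|_{F,\infty}\le8a$.*

*Proof.* Choose an integer $R\le C\log(2dpq/\delta)$ with $(16dR+pq)2^{-R}\le\delta$. By the hypothesis, we may assume $128a^2R\le1$. For $1\le k<R$, put $j=\lceil R/k\rceil$, so that $R\le kj\le2R$. Lemma A.1 with radius $a$ and Lemma 3.1(a) give
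$$\mathbb E\|T(GT)^k\|_{F,\infty}^{2j}\le16d\,(2kj)^{kj}(2a)^{2j(k+1)}.$$
By Markov's inequality, $\|T(GT)^k\|_{F,\infty}\le2^{1-k}a$ except with probability $16d(32kja^2)^{kj}\le16d\,2^{-R}$. Also, $\|G\|\le2^R$ except with probability $pq\,4^{-R}$.

If all these bounds hold, then $\|(GT)^R\|_\infty\le4a\le1/2$. The claim follows from
$$(I-GT)^{-1}=\sum_{k<R}(GT)^k\big(I-(GT)^R\big)^{-1}.\qquad∎$$

## 4. A converse small gain theorem

If a loop is stable, the logarithm of the modulus of its characteristic polynomial is harmonic on the disc. We first show that this logarithm is close to an explicit deterministic function, with an error that does not depend on the loop. That function must then be almost harmonic, which constrains the loop.

### 4.1. Concentration of determinants

**Lemma 4.1.** *Let $f$ be a nonzero complex linear combination of the minors of $G$, where the empty minor equals $1$. Put $F=\mathbb E|f|^2$. Then $\mathbb E(F/|f|^2)^{1/8}\le(ep)^C$.*

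*Proof.* Normalize $F=1$, and write $f=\sum_{\mathcal I}f_{\mathcal I}$ with $f_{\mathcal I}=\sum_{\mathcal J}c_{\mathcal{IJ}}\det G_{\mathcal{IJ}}$. Distinct minors are orthogonal in $L^2$, and a minor of order $k$ has second moment $k!$. By the Cauchy–Binet formula, the span of the minors is preserved by $G\mapsto UGV$ for orthogonal $U$ and $V$.

Let $g_i^\top$ be row $i$ of $G$. Write $f=\alpha_i+g_i^\top\beta_i$, where $\alpha_i$ and $\beta_i$ do not depend on $g_i$. Then
$$Q_i:=\mathbb E\big[|f|^2\mid g_i\big]=\mathbb E|\alpha_i|^2+2g_i^\top v_i+g_i^\top S_ig_i,$$
with $v_i=\operatorname{Re}\mathbb E[\beta_i\bar f]$ and $S_i=\operatorname{Re}\mathbb E[\beta_i\beta_i^*]\ge0$. Hence $\operatorname{Var}Q_i=4\|v_i\|^2+2\|S_i\|_F^2$. We claim that
$$\sum_i\|v_i\|^2\le1,\qquad\sum_i\|S_i\|_F^2\le1.\tag{4.1}$$

For the first bound, it suffices to show that $\mathbb E|\partial_Yf|^2\le1$ for each real direction $Y$ with $\|Y\|_F=1$. By orthogonal invariance, we may take $Y$ diagonal, with entries $y_i$. The coefficient of $\det G_{\mathcal{IJ}}$ in $\partial_Yf$ is then
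$$\sum_{i\notin\mathcal I\cup\mathcal J}\pm y_i\,c_{\mathcal I\cup\{i\},\mathcal J\cup\{i\}}.$$
Apply the Cauchy–Schwarz inequality to each such sum. A coefficient of $f$ of order $k$ occurs in at most $k$ sums, each with weight $(k-1)!$. Thus $\mathbb E|\partial_Yf|^2\le\sum|\mathcal I|!\,|c_{\mathcal{IJ}}|^2=1$.

For the second bound, observe that
$$(S_i)_{jj}=\sum_{\mathcal I\ni i,\ \mathcal J\ni j}(|\mathcal I|-1)!\,|c_{\mathcal{IJ}}|^2\le\sum_{\mathcal I\ni i}\frac{\mathbb E|f_{\mathcal I}|^2}{|\mathcal I|}.$$
The right-hand side is unchanged under $G\mapsto GV$, so it also bounds $\|S_i\|$. Therefore $\sum_i\|S_i\|\le1$. Since $\operatorname{tr}S_i\le\mathbb EQ_i=1$, we obtain (4.1).

Consequently, some $Q=Q_i$ has variance at most $6/p$. It is a nonnegative polynomial of degree at most two in a Gaussian vector, with mean one. The Carbery–Wright inequality [12] gives $\mathbb P(Q\le s)\le C\sqrt s$, and hence $\mathbb EQ^{-1/4}\le C$. Gaussian hypercontractivity gives $\mathbb E(Q-1)^4\le81(\operatorname{Var}Q)^2$. For all $x>0$,
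$$x^{-1/8}\le1-\tfrac18(x-1)+C(x-1)^2\big(1+x^{-1/8}\big).$$
Taking expectations and using Cauchy–Schwarz, we get $\mathbb EQ^{-1/8}\le1+C/p$.

Given $g_i$, the function $f$ is almost surely a nonzero combination of minors of the other $p-1$ rows, with second moment $Q$. Induction on $p$, starting from the trivial case $p=0$, yields
$$\mathbb E|f|^{-1/4}\le\prod_{j=1}^p(1+C/j)\le(ep)^C.\qquad∎$$

For $M\in\mathbb C^{p\times p}$ and $N\in\mathbb C^{q\times p}$ with $\ker M\cap\ker N=\{0\}$, define
$$\varphi(M,N)=\max_{t\ge0}\big[\log\det(M^*M+tN^*N)-t\big].\tag{4.2}$$

**Lemma 4.2.** *For all such $M$ and $N$, and every event $\mathcal S$ of probability at least $\delta$,*
$$\mathbb E\Big[\,\big|\log|\det(M-GN)|^2-\varphi(M,N)\big|\;\Big|\;\mathcal S\Big]\le C\log(2p/\delta).$$

*Proof.* The function $f=\det(M-GN)$ is a combination of minors of $G$. Write $\det(M^*M+tN^*N)=\sum_{k=0}^pc_kt^k$, where $c_k\ge0$. We claim that $F=\mathbb E|f|^2=\sum_kk!\,c_k$. For $M=I$, this follows from
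$$f=\sum_{|\mathcal I|=|\mathcal J|}(-1)^{|\mathcal I|}\det G_{\mathcal{IJ}}\det N_{\mathcal{JI}}$$
and orthogonality. It extends to invertible $M$ by factoring out $M$, and to all $M$ by continuity.

Since $e^{-t}t^k\le k!$, we have $e^\varphi\le F$. Taking $t=k$ and using Stirling's bound gives $k!\,c_k\le e\sqrt{k+1}\,e^\varphi$. Thus $|\log F-\varphi|\le C\log(2p)$.

Put $\xi=\log(|f|^2/F)$. By Lemma 4.1 and $\mathbb Ee^\xi=1$, we have $\mathbb Ee^{|\xi|/8}\le1+(ep)^C$. Jensen's inequality gives $\mathbb E[\,|\xi|\mid\mathcal S]\le8\log\big((1+(ep)^C)/\delta\big)$. ∎

### 4.2. From stability to a bound on the Frobenius gain

**Definition 4.3.** A bounded analytic $p\times p$ function $M$ on the disc is *$\theta$-close to the identity* if
$$\|M(0)-I\|_F\le\theta\quad\text{and}\quad\mathcal P_z\|M\|_F^2-\|M(z)\|_F^2\le\theta^2\quad\text{for all }|z|<1.$$

The second condition bounds the mean oscillation of $M$ in Garsia's form [13, Ch. VI]. For an invertible matrix $M$, let
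$$\eta(M)=\|M\|_F^2-p-\log|\det M|^2.$$
From $s^2-1-2\log s\ge(s-1)^2$ we get
$$\eta(M)\ge0,\qquad\text{and}\qquad\eta(M)\ge\|M-I\|_F^2\ \text{ if }M>0.\tag{4.3}$$

**Theorem 4.4 (Converse small gain theorem).** *Let $M_0$ and $N_0$ be stable real rational matrices of sizes $p\times p$ and $q\times p$, with $M_0(0)=I$ and $N_0(0)=0$. Suppose that $\det(M_0-GN_0)$ has no zero in $|z|\le1$ with probability at least $\delta$. Then there is a real bounded analytic $O$ such that $\|N_0O\|_{F,\infty}\le1$ and $M_0O$ is $\theta$-close to the identity, where $\theta^2=C\log(2p/\delta)$.*

*Proof.* Let $\mathcal S$ be the event in the hypothesis. Since it is nonempty, $M_0(z)$ and $N_0(z)$ have no common kernel. Thus $\psi(z)=\varphi(M_0(z),N_0(z))$ is defined and continuous on the closed disc, and $\psi(0)=0$.

For $G\in\mathcal S$, the function $\log|\det(M_0-GN_0)|^2$ equals its own Poisson integral. Take the conditional expectation of this identity and apply Lemma 4.2, which also justifies the use of Fubini's theorem. We obtain
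$$\mathcal P_z\psi-\psi(z)\le\theta^2\qquad(|z|<1).\tag{4.4}$$

On the unit circle, let $t(z)$ be the maximizer in (4.2). It is unique and lies in $[0,p]$, so it is continuous in $z$. Hence $W=M_0^*M_0+tN_0^*N_0$ is continuous and positive definite, and $W(\bar z)=\overline{W(z)}$. Let $O$ be the factor given by Lemma A.2, and set $M=M_0O$ and $N=N_0O$.

Almost everywhere on the circle, $M^*M+tN^*N=I$. Optimality of $t$ gives
$$\|N\|_F^2=\operatorname{tr}(W^{-1}N_0^*N_0)\le1,$$
with equality if $t>0$. It follows that $\|N\|_{F,\infty}\le1$, and that $\|M\|_F^2=p-t$ on the circle. Therefore
$$\psi=\|M\|_F^2-p-\log|\det O|^2\qquad\text{a.e. on }|z|=1.\tag{4.5}$$
Inside the disc, for every $t\ge0$,
$$\log\det(M^*M+tN^*N)-t\le\|M\|_F^2+t\|N\|_F^2-p-t\le\|M\|_F^2-p.$$
Consequently,
$$\psi\le\|M\|_F^2-p-\log|\det O|^2\qquad\text{on }|z|<1.\tag{4.6}$$
The function $\log|\det O|$ is bounded and harmonic. Combining (4.4)–(4.6) gives
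$$\mathcal P_z\|M\|_F^2-\|M(z)\|_F^2\le\mathcal P_z\psi-\psi(z)\le\theta^2.$$
Finally, $M(0)=O(0)>0$ and $\|M(0)\|_F^2\le\mathcal P_0\|M\|_F^2$. By (4.3)–(4.5),
$$\|M(0)-I\|_F^2\le\eta(M(0))\le\mathcal P_0\psi\le\theta^2.\qquad∎$$

### 4.3. Comparison with related work

**Random matrices.** The Frobenius criterion is familiar from the limiting spectra of large deformed random matrices. It appears in Khoruzhenko [14] and, for perturbations with left and right weights, in the calculations of Ahmadian, Fumarola and Miller [15]. Bordenave and Capitaine [16] prove asymptotic results on the absence of outliers. Those works concern a prescribed sequence of matrices. Optimizing over controllers requires estimates that are uniform over all loops, such as Lemma 4.2 and Theorem 4.4. Orthogonality of minors was used to study spectral radii in [17]. The comparison with a smaller Gaussian matrix in Lemma 3.1 follows an idea of Bandeira and van Handel [18].

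**Function theory.** Lemma A.1 is a form of Lelong's classical inequality for analytic curves [19]. The construction in Section 5.1, which keeps two norms near their optimal values at once, is in the spirit of Kaftal, Larson and Weiss [20].

**Data-driven control.** Huang, Camlibel and van Waarde [21] impose a Frobenius bound on the noise. That is a worst-case model, and their S-lemma reduces quadratic stabilization to a QMI condition. Here the Frobenius norm is placed on the closed loop, and no set of systems is stabilized uniformly.

## 5. Applications to data-driven control

We return to the setting of Section 2, so that $p=n$ and $q=n+m$. Define
$$\kappa=\|D_{11}\|^{1/2}\gamma_F,\qquad\ell=\log(4\kappa),\qquad\lambda=\log\big(2(n+m)/\delta\big).$$
Put $\Gamma=[I\;\,0]D^{1/2}$, so that $\kappa=\|\Gamma\|\gamma_F$. Every achievable $T$ satisfies $\Gamma T(z)=zI+O(z^2)$. Hence $\kappa\ge\sqrt n$ and $\ell\ge1$. For the flat prior and $\sigma\gamma_F=1$, the number $\kappa$ is the signal-to-noise ratio $\|X_-\|/\sigma$.

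### 5.1. The threshold for stabilization

Using Lemma 2.2, fix an achievable $T_\infty$ of degree at most $n$ with $\|T_\infty\|_\infty\le2\gamma_\infty$. The next lemma turns an approximate solution of $\mathcal LT=I$ into an exact one. It is used in both parts of the main theorem. It relies on the identity
$$\mathcal L(z)=\mathcal L(\rho z)-\frac{1-\rho}{\rho z}\,\Gamma.\tag{5.1}$$

**Lemma 5.1.** *Let $N$ be real and analytic on the disc, with $N(0)=0$ and $\|N\|_{F,\infty}\le2\gamma_F$. Suppose that $M=\mathcal LN$ is $\theta$-close to the identity. Put $\rho=1-1/(2\kappa)$ and*
$$\Delta(z)=I-\mathcal L(z)N(\rho z),\qquad T(z)=N(\rho z)+T_\infty(z)\Delta(z).\tag{5.2}$$
*Then $\|\Delta\|_{F,\infty}\le1+2\theta\ell$, $\ \|\Delta\|_\infty\le2+\|M\|_\infty$, and $\|T\|_{F,\infty}\ge\gamma_F$. If $N$ is rational, then $T$ is achievable.*

*Proof.* Apply Parseval's identity to $M$ composed with a disc automorphism that maps $0$ to $z$. Definition 4.3 then gives $(1-|z|^2)\|M'(z)\|_F\le\theta$. Integrating along a radius, we get
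$$\|M(\rho z)-I\|_F\le\theta\Big(1+\frac12\log\frac{1+\rho}{1-\rho}\Big)\le2\theta\ell\qquad(|z|\le1).$$
By (5.1),
$$\Delta(z)=I-M(\rho z)+(1-\rho)\,\Gamma\,\frac{N(\rho z)}{\rho z}.$$
By the Schwarz lemma, the last term has Frobenius norm at most $(1-\rho)2\kappa=1$. This gives both bounds on $\Delta$.

By construction, $T(0)=0$ and $\mathcal LT=I$, so $T$ is achievable when $N$ is rational. In general, replace $N(\rho z)$ in (5.2) by its Taylor polynomials. This yields achievable matrices that converge uniformly to $T$, whence $\|T\|_{F,\infty}\ge\gamma_F$. ∎

**Theorem 5.2.** *There is an absolute constant $C_0$ with the following property. Let $D>0$, let $(\hat A,\hat B)$ be stabilizable, and let the system be distributed as in (2.1). Put $\varepsilon=C_0\gamma_\infty\ell\sqrt\lambda$.*

*(a) If $\sigma(\gamma_F+\varepsilon)\le1$, then some controller of order at most $(2n)^C$ stabilizes with probability at least $1-\delta$.*

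*(b) If $\sigma(\gamma_F-\varepsilon)\ge1$, then every controller stabilizes with probability less than $\delta$.*

*Proof.* We begin with (b). Suppose that $\sigma(\gamma_F-\varepsilon)\ge1$ and that some controller stabilizes with probability at least $\delta$. Choose $G_0$ such that $\mathcal A_{G_0}$ is Schur, and put
$$N_0=\sigma T_{G_0},\qquad M_0=I+G_0N_0.\tag{5.3}$$
By (2.2), $\mathcal A_G$ is Schur exactly when $\det(M_0-GN_0)$ has no zero in $|z|\le1$. Let $O$ be given by Theorem 4.4, and set $N=\sigma^{-1}N_0O$. Then $\|N\|_{F,\infty}\le1/\sigma\le\gamma_F$. By (2.3), $\mathcal LN=M_0O$, which is $C\sqrt\lambda$-close to the identity. Lemma 5.1 now gives
$$\gamma_F\le\frac1\sigma+2\gamma_\infty\big(1+C\ell\sqrt\lambda\big)<\frac1\sigma+\varepsilon$$
if $C_0$ is large enough. This contradiction establishes (b).

For (a), the idea is to shrink the large singular values of a nearly optimal response. Let $R$ be an integer, to be fixed below, and put $\zeta_0=2^{16}R$ and $\gamma=\gamma_F+\gamma_\infty\le2\gamma_F$. By Lemma 2.2, there is an achievable $T_F$ of degree at most $n^3$ with $\|T_F\|_{F,\infty}\le\gamma$.

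On the unit circle, let $X=T_F^*T_F/\gamma^2$. Its eigenvalues $x_i$ are positive, because $\mathcal LT_F=I$, and their sum is at most one. At each point of the circle, define
$$\zeta(s)=s^2\operatorname{tr}\big(X^2(I+sX)^{-1}\big)=\sum_i\frac{s^2x_i^2}{1+sx_i}.$$
We have $\zeta(s)\le s$, and $c\zeta(s)\le\zeta(cs)\le c^2\zeta(s)$ for $c\ge1$. Hence $\zeta(s_*)=\zeta_0$ has a unique solution, and $s_*\ge\zeta_0$. We replace $s_*$ by the following rational function of $z$:
$$t=\sum_{j=0}^{\lceil\log_2n\rceil}\frac{4s_j}{1+(\zeta(s_j)/\zeta_0)^2},\qquad s_j=2^j\zeta_0.$$
A term with $s_j\le s_*$ lies in $[2s_j,4s_j]$. A term with $s_j>s_*$ is at most $4s_*^2/s_j$. Therefore
$$\min(s_*,n\zeta_0)\le t\le16s_*.\tag{5.4}$$

Let $M$ be the rational factor from Lemma A.2 with $M^*(I+tX)M=I$, and put $N=T_FM$. Then $\mathcal LN=M$, $\|M\|_\infty\le1$ and $\|N\|_{F,\infty}\le2\gamma_F$. On the circle,
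$$\eta(M)=\sum_i\Big(\log(1+tx_i)-\frac{tx_i}{1+tx_i}\Big)\le\zeta(t)\le256\zeta_0.$$
Since $\log|\det M|$ is harmonic,
$$0\le\mathcal P_z\|M\|_F^2-\|M(z)\|_F^2=\mathcal P_z\eta(M)-\eta(M(z)).$$
Together with (4.3), this shows that $M$ is $16\sqrt{\zeta_0}$-close to the identity.

On the circle, the squared singular values of $N/\gamma$ are $x_i/(1+tx_i)$. Writing $\zeta=\zeta(t)$, we get
$$\|N/\gamma\|_F^2\le1-\zeta/t,\qquad\|N/\gamma\|_4^4\le\zeta/t^2,\qquad\|N/\gamma\|^2\le1/t.$$
Thus
$$\|N/\gamma\|_{[R]}^2\le1+\frac{128\sqrt{R\zeta}+128R-\zeta}t.$$
If $t\ge s_*$, then $\zeta\ge\zeta_0$ and the numerator is negative. Otherwise $t\ge n\zeta_0$ by (5.4), while the numerator is at most $(64^2+128)R\le\zeta_0$. In both cases
$$\|N\|_{[R]}\le\gamma(1+1/n)\le\gamma_F+3\gamma_\infty.$$
By the maximum principle, this bound holds on the whole disc.

Define $T$ by (5.2). By Lemma 5.1, it is achievable, and $\|\Delta\|_{F,\infty}\le C\ell\sqrt R$ and $\|\Delta\|_\infty\le3$. Applying (3.1) to $T_\infty\Delta$, we obtain
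$$\|T(z)\|_{[R]}\le\gamma_F+C\gamma_\infty\ell\sqrt R\qquad(|z|\le1).\tag{5.5}$$

It remains to choose $R$. The degree is subadditive under matrix sums and products. It is not increased by inversion, transposition, taking the trace, the factorization of Lemma A.2, or the substitutions $z\mapsto1/z$ and $z\mapsto\rho z$. Also, $tI$ has $n$ times the degree of $t$. Hence $T$ has degree at most $(2n)^C$, whatever the value of $R$. We can thus fix $R\le C\lambda$ so large that Theorem 3.2 applies to $\sigma T$.

For large $C_0$, (5.5) and the hypothesis of (a) give $\|\sigma T(z)\|_{[R]}\le1$ on the closed disc. Take the controller of Lemma 2.2(a). By Theorem 3.2 and (2.2) with $G_0=0$, it stabilizes with probability at least $1-\delta$. ∎

The controller in (a) is obtained from two LMIs and one rational spectral factorization. The sharpness of the transition is governed by the *effective dimension* $r=\gamma_F^2/\gamma_\infty^2\in[1,n]$.

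**Corollary 5.3.** *Under the assumptions of Theorem 5.2, let $0<\alpha<1$ and $\beta=2(n+m)\exp\big(-\alpha^2r/(4C_0^2\ell^2)\big)$. If $\sigma\gamma_F\le1-\alpha$, then $p^\star\ge1-\beta$. If $\sigma\gamma_F\ge1+\alpha$, then $p^\star\le\beta$.*

*Proof.* We may assume $\beta<1$. Apply Theorem 5.2 with $\delta=\beta$, for which $\varepsilon=\alpha\gamma_F/2$. ∎

Multiplying $D$ by a constant $c$ divides $\gamma_F^2$ by $c$ and leaves $r$ and $\ell$ unchanged. When $r\gg\ell^2\log(n+m)$, the number $\sigma^2\gamma_F^2$ is therefore the factor by which the information must be scaled, at a fixed estimate, for LTI stabilization to become likely.

**Example 5.4.** Let $\hat A=aI$, $\hat B=bI$ and $D=\tau I$, with $a\ge1$ and $b\ne0$ fixed. Averaging the diagonal entries of a response reduces both optimizations to the scalar case, where the gain $-a/b$ is optimal. Thus $r=n$ and $\gamma_F^2=n(1+a^2/b^2)/\tau$. As $n\to\infty$, the transition occurs at $\tau\sim\sigma^2n(1+a^2/b^2)$. The test of [1] requires a value about $2n$ times larger.

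### 5.2. An explicit gain and arbitrary effective dimension

Let $K_{\rm LQ}$ be the optimal state feedback for $(\hat A,\hat B)$ and the cost
$$\sum_t\begin{bmatrix}x(t)\\u(t)\end{bmatrix}^\top D^{-1}\begin{bmatrix}x(t)\\u(t)\end{bmatrix}.$$
This gain is found from one Riccati equation of order $n$, and it depends on neither $\sigma$ nor $\delta$. The weight $D^{-1}$ has been used as a regularizer in data-driven linear quadratic control [22]. The nominal response of the gain is
$$T_{\rm LQ}(z)=D^{-1/2}\begin{bmatrix}I\\K_{\rm LQ}\end{bmatrix}\big(z^{-1}I-\hat A-\hat BK_{\rm LQ}\big)^{-1}.$$

**Lemma 5.5.** *We have $\|T_{\rm LQ}\|_{F,\infty}\le C\ell\gamma_F$ and $\|T_{\rm LQ}\|_\infty\le C\ell\gamma_\infty$.*

*Proof.* Let $H^2$ be the vector-valued Hardy space of the disc. By optimality, $T_{\rm LQ}v$ is the solution $y\in zH^2$ of $\mathcal Ly=v$ with least norm. It is therefore orthogonal to $\mathcal K=\{y\in zH^2:\mathcal Ly=0\}$.

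The subspace $\mathcal K$ is closed and shift invariant. By the Beurling–Lax theorem [23], $\mathcal K=UH^2$ for a bounded analytic $U$ with $U^*U=I$ almost everywhere on the circle. For any achievable $T$, subtracting the projection onto $\mathcal K$ gives
$$T_{\rm LQ}(z)=T(z)-U(z)\int_{|\omega|=1}\frac{U(\omega)^*T(\omega)}{1-z\bar\omega}\,\frac{|d\omega|}{2\pi}.$$
On $|z|\le\rho$, the Frobenius and spectral norms of $T_{\rm LQ}$ are thus at most $C\log(e/(1-\rho))$ times $\gamma_F$ and $\gamma_\infty$, respectively.

By the formula for $T_{\rm LQ}$ and (5.1),
$$T_{\rm LQ}(\rho z)=T_{\rm LQ}(z)\mathcal L(z)T_{\rm LQ}(\rho z)=T_{\rm LQ}(z)\Big(I-\frac{1-\rho}{\rho z}\Gamma T_{\rm LQ}(\rho z)\Big).$$
Take $1-\rho=c/\kappa^2$ with a small absolute constant $c$. On $|z|=1$, the last factor is then within $1/2$ of $I$ in spectral norm. Inverting it gives both bounds. ∎

Theorem 5.2(b) says nothing when $r$ is small. In that regime real perturbations can be far less harmful than complex ones, as is known from the real stability radius [24]. The following margin requirement removes this effect.

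**Definition 5.6.** A controller stabilizes the system (2.1) *with margin $\mu$* if $\mathcal A_G$ is Schur and $\sigma\|T_G\|_\infty\le1/\mu$.

The true loop then tolerates any further perturbation $\sigma\Delta D^{-1/2}$, where $\Delta$ is a stable system of gain less than $\mu$. The margin is thus measured in standard errors. We allow $\mu$ as small as a multiple of $\sqrt\lambda$, whereas $\|G\|$ is of order $\sqrt{n+m}$.

**Theorem 5.7.** *There is an absolute constant $C_1$ such that the following hold under the assumptions of Theorem 5.2, for every $\mu\ge C_1\sqrt\lambda$.*

*(a) If $C_1\sigma\ell(\gamma_F+\gamma_\infty\sqrt\lambda)\le1$, then $K_{\rm LQ}$ stabilizes with probability at least $1-\delta$.*

*(b) If $\sigma\gamma_F\le1/(C_1\ell\mu)$, then $K_{\rm LQ}$ stabilizes with margin $\mu$ with probability at least $1-\delta$.*

*(c) If some controller stabilizes with margin $\mu$ with probability at least $\delta$, then $\sigma\gamma_F\le2\ell$.*

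*Proof.* The matrix $\sigma T_{\rm LQ}$ has degree at most $n$. Statement (a) follows from Lemma 5.5, (3.1), Theorem 3.2 and (2.2). Statement (b) follows from Lemma 5.5, Theorem 3.3, (2.2) and (2.3).

For (c), let $\mathcal S$ be the event in question. Choose $G_0\in\mathcal S$, and define $M_0$ and $N_0$ by (5.3). Fix $|z|\le1$ and a complex matrix $\Delta$ with $\|\Delta\|\le\mu/2$. Put $N=N_0(z)$ and $M=M_0(z)-\Delta N$. We claim that $M$ is nonsingular.

For $G\in\mathcal S$, (2.3) gives $M-GN=(I-\sigma\Delta T_G(z))(M_0(z)-GN)$. Hence $M-GN$ is nonsingular and $\|N(M-GN)^{-1}\|\le2/\mu$.

Suppose that $b^*M=0$ for a unit vector $b$. Let $\Pi$ be the orthogonal projection onto the span of $\operatorname{Re}b$ and $\operatorname{Im}b$. The space $\mathcal V=\ker\big((I-\Pi)(M-GN)\big)$ depends only on $(I-\Pi)G$, which is independent of $\Pi G$. For $G\in\mathcal S$, it has dimension at most two and contains $v=(M-GN)^{-1}b$. Moreover,
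$$1=b^*(M-GN)v=-b^*\Pi GNv,\qquad\|Nv\|\le2/\mu.$$
So $\Pi G$ has norm at least $\mu/2$ on the span of the real and imaginary parts of $N\mathcal V$, which has dimension at most four. Conditioning on $(I-\Pi)G$, we find
$$\mathbb P(\mathcal S)\le\mathbb P(\chi_8^2\ge\mu^2/4)\le16e^{-\mu^2/16}<\delta.$$
This contradiction establishes the claim.

Taking $\Delta=0$ shows that $T=\sigma^{-1}N_0M_0^{-1}$ is stable, and hence achievable. Since $I-\sigma\Delta T(z)$ is nonsingular for all admissible $\Delta$ and $z$, we get $\sigma\gamma_\infty\le\sigma\|T\|_\infty\le2/\mu$. Theorem 5.2(b) now yields
$$\sigma\gamma_F<1+2C_0\ell\sqrt\lambda/\mu\le2\ell.\qquad∎$$

Statements (b) and (c) determine the largest admissible noise level for stabilization with margin $\mu$ within a factor $2C_1\ell^2\mu$, for every value of $r$.

### 5.3. The cost of a common Lyapunov function

Suppose that a static gain $K$ quadratically stabilizes a set of posterior probability at least $0.9$. Whatever the shape of the set, there is then a $P>0$ with
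$$\mathbb P\big(P-(A_s+B_sK)P(A_s+B_sK)^\top>0\big)\ge0.9.\tag{5.6}$$
The next result shows that this alone can cost a factor of order $n/\log^3n$ in information.

**Proposition 5.8.** *Let $n\ge2$, $\sigma=1$ and $D=\tau I$. Let $\hat B=e_1$, $\hat Ae_i=e_{i+1}$ for $i<n$, and $\hat Ae_n=2e_1$.*

*(a) If $\tau\ge Cn^2\log n$, then $K=-2e_n^\top$ stabilizes with probability at least $0.9$.*

*(b) If (5.6) holds for some $K$ and $P>0$, then $\tau\ge n^3/(C\log^2n)$.*

*Proof.* (a) The nominal closed loop is a nilpotent shift, and $\|T_0\|_{F,\infty}^2=(n(n+1)/2+4n)/\tau$. Apply Theorem 3.3.

(b) We may assume $\tau\le n^3$. Put $V=[I\;\,K^\top]^\top$. With probability at least $0.8$, the inequality in (5.6) holds for both $G$ and $-G$. On this event, $\|P^{-1/2}GVP^{1/2}\|<\sqrt\tau$. In an eigenbasis of $P$, this matrix has a centered Gaussian entry whose variance is at least the condition number of $P$. Since $\mathbb P(|\mathcal N(0,1)|<1)<0.8$, that condition number is at most $\tau$.

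Let $P_1$ and $P_2$ be the leading and trailing principal submatrices of $P$ of order $n-1$. Let $J=[I_{n-1}\;\,0]$, and let $G'$ consist of the last $n-1$ rows of $G$. The last $n-1$ rows of $\hat A+\hat BK$ equal $J$. On the same event, we therefore have
$$\Xi:=P_2-P_1>\pm\tau^{-1/2}H,\qquad H=G'VPJ^\top+(G'VPJ^\top)^\top.$$
Hence $\Xi>0$, and $Q=\|\Xi^{-1/2}H\Xi^{-1/2}\|_F^2$ is at most $n\tau$ with probability at least $0.8$.

As a nonnegative Gaussian quadratic form, $Q$ satisfies $\mathbb EQ^2\le3(\mathbb EQ)^2$. The Paley–Zygmund inequality gives $\mathbb P(Q>0.1\,\mathbb EQ)\ge0.27$, so $\mathbb EQ\le10n\tau$. On the other hand, a direct computation and Cauchy–Schwarz give
$$\mathbb EQ\ge2\|\Xi^{-1/2}\|_F^2\,\|VPJ^\top\Xi^{-1/2}\|_F^2\ge2\|\Xi^{-1/2}\|_F^2\,\|P_1\Xi^{-1/2}\|_F^2\ge2\big(\operatorname{tr}\Xi^{-1}P_1\big)^2.$$
The eigenvalues $\xi_i>0$ of $P_1^{-1}\Xi$ satisfy
$$\prod_i(1+\xi_i)=\frac{\det P_2}{\det P_1}=\frac{(P^{-1})_{11}}{(P^{-1})_{nn}}\le\tau\le n^3.$$
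At least half of them are thus at most $C(\log n)/n$. It follows that $\operatorname{tr}\Xi^{-1}P_1\ge n^2/(C\log n)$. Comparing the two bounds on $\mathbb EQ$ gives (b). ∎

## 6. Conclusions

We have studied stabilization from data with Gaussian noise without choosing a confidence set. For a nonsingular information matrix and a stabilizable estimate, the critical value of $1/\sigma$ over all LTI controllers is $\gamma_F$, up to an error of $\gamma_\infty$ times logarithmic factors (Theorem 5.2). This is a sharp threshold when the effective dimension dominates the logarithms (Corollary 5.3). With a small margin requirement, $\gamma_F$ gives the answer up to logarithmic factors for every effective dimension, and one Riccati equation provides the gain (Theorem 5.7).

Three questions remain open. The first is to treat small effective dimension without a margin. The second concerns time-varying and nonlinear controllers, which our converse does not cover and which can be more powerful in robust stabilization [25]. The third is to find counterparts of these posterior statements for a fixed true system under repeated experiments.

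## Appendix A. Facts from function theory

**Lemma A.1.** *Let $T$ be a nonconstant rational matrix of degree at most $d$, let $\nu=\pi^{-1}\|T'\|_F^2\,dA$, and let $a>0$.*

*(a) We have $\nu\{\|T\|_F\le a\}\le4da^2$.*

*(b) Let $u=\|Y\|_F^{2j}$, where $j\ge1$ is an integer and the entries of $Y$ are polynomials in the entries of $T$. If $z_0$ is not a pole of $T$, then*
$$u(z_0)\le a^{-2}\int_{\{\|T-T(z_0)\|_F<a\}}u\,d\nu.$$

*Proof.* (a) By scaling, take $a=1$. Write $T=P/\chi$, where the scalar $\chi$ and the entries of $P$ are polynomials of degree at most $d$. The subharmonic function $h=\log(|\chi|^2+\|P\|_F^2)$ grows at most like $2d\log|z|$, so $\nabla^2h$ has total mass at most $4\pi d$. Away from the poles,
$$\nabla^2h\ge\frac{4\|T'\|_F^2}{(1+\|T\|_F^2)^2}.$$
The right-hand side is at least $\|T'\|_F^2$ where $\|T\|_F\le1$.

(b) The statement is invariant under Möbius transformations of $z$, so we may assume that $\infty$ is a pole. Put $s=\|T-T(z_0)\|_F^2/a^2$. The set $\Omega=\{s<1\}$ is bounded, and its closure contains no pole.

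Let $g=s-1-\log s$ on $\Omega$ and $g=0$ elsewhere. Then $g\ge0$, and both $g$ and its gradient vanish on $\partial\Omega$. The function $\log s$ is subharmonic, and $\nabla^2\log s$ has an atom of mass at least $4\pi$ at $z_0$. Hence, as distributions,
$$\nabla^2g\le4\pi a^{-2}1_\Omega\,\nu-4\pi\delta_{z_0}.$$
Since $u$ is smooth, nonnegative and subharmonic,
$$0\le\int g\,\nabla^2u=\int u\,\nabla^2g\le4\pi a^{-2}\int_\Omega u\,d\nu-4\pi u(z_0).\qquad∎$$

The following is the matrix spectral factorization theorem [26, 27]. The factor is real because the normalized factor is unique.

**Lemma A.2.** *Let $W$ be continuous and positive definite on the unit circle, with $W(\bar z)=\overline{W(z)}$. There is a real function $O$ such that $O$ and $O^{-1}$ are bounded and analytic on the disc, $O(0)>0$, and $O^*WO=I$ almost everywhere on the circle. If $W$ is rational, then $O$ and $O^{-1}$ are stable rational matrices whose degree does not exceed that of $W$.*

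## References

[1] H. J. van Waarde, M. K. Camlibel, J. Eising and H. L. Trentelman, *Quadratic matrix inequalities with applications to data-based control*, SIAM J. Control Optim., 61 (2023); arXiv:2203.12959.

[2] J. Umenberger, M. Ferizbegovic, T. B. Schön and H. Hjalmarsson, *Robust exploration in linear quadratic reinforcement learning*, NeurIPS, 2019.

[3] L. Treven, S. Curi, M. Mutný and A. Krause, *Learning stabilizing controllers for unstable linear quadratic regulators from a single trajectory*, L4DC, 2021.

[4] T. Martin, T. B. Schön and F. Allgöwer, *Gaussian inference for data-driven state-feedback design of nonlinear systems*, arXiv:2211.05639.

[5] A. Tsiamis, I. Ziemann, M. Morari, N. Matni and G. J. Pappas, *Learning to control linear systems can be hard*, COLT, 2022.

[6] X. Zeng, Z. Liu, Z. Du, N. Ozay and M. Sznaier, *On the hardness of learning to stabilize linear systems*, arXiv:2311.11151.

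[7] R. Tempo, G. Calafiore and F. Dabbene, *Randomized Algorithms for Analysis and Control of Uncertain Systems*, 2nd ed., Springer, 2013.

[8] Y.-S. Wang, N. Matni and J. C. Doyle, *A system-level approach to controller synthesis*, IEEE Trans. Automat. Control, 64 (2019).

[9] K. Zhou, J. C. Doyle and K. Glover, *Robust and Optimal Control*, Prentice Hall, 1996.

[10] A. Packard and J. C. Doyle, *Quadratic stability with real and complex perturbations*, IEEE Trans. Automat. Control, 35 (1990).

[11] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001.

[12] A. Carbery and J. Wright, *Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$*, Math. Res. Lett., 8 (2001).

[13] J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.

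[14] B. Khoruzhenko, *Large-$N$ eigenvalue distribution of randomly perturbed asymmetric matrices*, J. Phys. A, 29 (1996).

[15] Y. Ahmadian, F. Fumarola and K. D. Miller, *Properties of networks with partially structured and partially random connectivity*, Phys. Rev. E, 91 (2015).

[16] C. Bordenave and M. Capitaine, *Outlier eigenvalues for deformed i.i.d. random matrices*, Comm. Pure Appl. Math., 69 (2016).

[17] C. Bordenave, D. Chafaï and D. García-Zelada, *Convergence of the spectral radius of a random matrix through its characteristic polynomial*, Probab. Theory Related Fields, 182 (2022).

[18] A. S. Bandeira and R. van Handel, *Sharp nonasymptotic bounds on the norm of random matrices with independent entries*, Ann. Probab., 44 (2016).

[19] E. M. Chirka, *Complex Analytic Sets*, Kluwer, 1989.

[20] V. Kaftal, D. Larson and G. Weiss, *Quasitriangular subalgebras of semifinite von Neumann algebras are closed*, J. Funct. Anal., 107 (1992).

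[21] H. Huang, M. K. Camlibel and H. J. van Waarde, *A new noise model for data-driven control: generalized Frobenius norm bounds*, arXiv:2606.28557.

[22] F. Zhao, A. Chiuso and F. Dörfler, *Regularization for covariance parameterization of direct data-driven LQR control*, IEEE Control Syst. Lett., 9 (2025).

[23] P. D. Lax, *Translation invariant spaces*, Acta Math., 101 (1959).

[24] L. Qiu, B. Bernhardsson, A. Rantzer, E. J. Davison, P. M. Young and J. C. Doyle, *A formula for computation of the real stability radius*, Automatica, 31 (1995).

[25] A. Shakouri, M. Heidema and H. J. van Waarde, *Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback*, arXiv:2608.19010.

[26] N. Wiener and P. Masani, *The prediction theory of multivariate stochastic processes, I*, Acta Math., 98 (1957).

[27] D. C. Youla, *On the factorization of rational matrices*, IRE Trans. Inform. Theory, 7 (1961).
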